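# Self-Organized Criticality in Online Temperature Sampling

Claude

*Autonomous unpublished manuscript*

## Abstract

Entropic Online Sampling (EOS), due to Sima, Papagiannis, Grama and Szpankowski, adapts the decoding temperature to maximize entropy under a cross-entropy budget $\gamma$. If the model ignores the sampled tokens, each budget has its own temperature. We ask which temperature EOS selects when the model learns from the text being generated. Our model is a finite mixture of conditionals in which one component, possibly the only one, is a Bayesian count predictor. For every alphabet and all but finitely many budgets in an explicit interval, *the temperature converges almost surely to exactly one*, and the model's own entropy moves to $\gamma$. EOS thereby attains the optimal entropy rate among all samplers, including those with lookahead. Every constant temperature misses the budget by a linear amount.

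We also determine the second-order behavior. It depends on the share $\kappa$ of the varentropy that is learned, with a transition at $\kappa=1/4$. Above this value the temperature oscillates periodically in $\log n$ and the entropy loss has order $\log^2 n$. Below it the loss has order $n^{\sqrt{1-4\kappa}}$. For a pure learner, the loss divided by $\log^2 n$ has a limit law that does not depend on the alphabet, prior weight, prompt or budget.

## 1 Introduction

A language model reads what it writes. When a decoder sharpens or flattens the next-token distribution, a model that learns in context takes the altered text as evidence. Its later predictions then move in the same direction.

Sima et al. (2026) derive temperature sampling from an optimization problem. Given model conditionals $p_t$, they choose sampling distributions $q_t$ of maximal total entropy among those with total cross-entropy at most $\gamma n$. If the $p_t$ do not depend on the tokens, the solution is $q_t\propto p_t^\lambda$, and tighter budgets give larger $\lambda$. Their algorithm, EOS, re-estimates $\lambda$ on every prefix. They also run it under feedback, a case their analysis leaves open.

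We ask: **which temperature does EOS choose when the model learns from its own output?** For a Bayesian count predictor, the answer does not depend on the budget. EOS settles at $\lambda=1$, the critical point between collapse onto one token and uniform noise.

A linearization suggests why. Let $\alpha$ be the excess of the model's current entropy over $\gamma$, and let $\beta$ be the average of this excess over the past. EOS sets $\lambda-1$ roughly proportional to $\beta$, and the learner accumulates the resulting bias. In logarithmic time,
$$\alpha'=-\kappa\beta,\qquad \beta'=\alpha-\beta .$$
Equilibrium requires $\beta=0$, that is, $\lambda=1$. For $\kappa>1/4$ the solutions oscillate and decay like $t^{-1/2}$. This is also the scale of the sampling noise, and the coincidence produces logarithmic corrections.

The linearization does not prove convergence. EOS remembers its whole past, the equilibria need not be isolated, and delayed feedback could sustain large cycles. Excluding such cycles is the main step of the paper.

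**Our contributions.**

**1.** *Global convergence* (Theorem 1). From any prompt, $\lambda_t\to1$ almost surely, and the entropy and cross-entropy per token both tend to $\gamma$. We assume no probability floor, curvature bound or drift bound.

**2.** *A lower bound* (Theorem 2). A sampler whose negative log-likelihood is $\gamma n$ to within $n^{1/2+o(1)}$ has mean entropy loss at least $(\frac12-o(1))\log n$.

**3.** *Exact asymptotics and a threshold* (Theorem 3). We find the limiting behavior of the temperature, the budget slack and the entropy loss on both sides of $\kappa=1/4$. Weak learning is polynomially worse for EOS than strong learning.

**4.** *A universal law* (Corollary 1). For a pure learner, the loss divided by $\log^2n$ converges in law to $\frac16\int_0^1|B_u|^2du$, where $B$ is planar Brownian motion.

**Related work.** The closest results are those of Sima et al. (2026). They bound the loss and slack of EOS by $O(R\log n)$, where $R$ measures the drift of the conditionals, and show that $R=\tilde O(\sqrt n)$ for a mixture of fixed distributions. Papagiannis et al. (2026) extend the tracking bound to two constraints, again in terms of $R$. They also compare token-level with sequence-level tempering when the future partition function varies little. These results do not control the drift that a learner creates in response to the sampler. To our knowledge, ours are the first convergence theorem and limit laws for that closed loop.

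Other adaptive decoders include Mirostat (Basu et al., 2021) and the entropy controller of Kiruluta (2026). Mattei and Loureiro (2026) show that under feedback, entropy need not be monotone in temperature. Nakaishi et al. (2024) observe a phase transition near temperature one in trained models. For the Bayesian view of in-context learning see Xie et al. (2022), and for its connection with urns see Franchini (2025).

At constant temperature our learner is a classical nonlinear Pólya urn (Hill et al., 1980; Davis, 1990). The idea that feedback can tune a system to its critical point is also established (Sornette, 1992; Moreau and Sontag, 2003; Cerf and Gorny, 2016). We use the limit-path method of stochastic approximation (Benaïm, 1999). Logarithmic corrections at a critical eigenvalue, and oscillations in $\log n$, are familiar from linear urns and recursive algorithms (Janson, 2004; Zhang, 2016). Our second-order proof follows that pattern, with a random limiting matrix.

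Section 2 defines the model, Section 3 states the results, and Section 4 gives examples. Proofs are in the appendices.

## 2 Setup of the Feedback Protocol

**Conventions.** Logarithms are natural, and the alphabet $\mathcal W$ has $d\ge2$ tokens. For $p\in\Delta(\mathcal W)$ and $l\ge0$, put
$$T_lp(w)=\frac{p(w)^l}{\sum_{w'}p(w')^l},\qquad C(p,l)=\mathbb E_{T_lp}[-\log p],\qquad v(p,l)=\operatorname{Var}_{T_lp}[\log p],$$
with $0^l=0$ also for $l=0$. Then $C(p,1)=H(p)$, and $v(p):=v(p,1)$ is the varentropy of $p$.

**Conditionals.** Labels $s_1,s_2,\ldots$ are i.i.d. on $\{0,\ldots,k\}$ with positive probabilities $\pi_0,\ldots,\pi_k$. Each label $j\ge1$ has a fixed distribution $p^{(j)}$ of full support. Label $0$ is *learned*. Fix $a>0$ and initial counts $N_0(w)\in a+\mathbb Z_{\ge0}$, whose integer offsets represent a prompt. Define
$$N_t(w)=N_0(w)+\#\{i\le t:s_i=0,\ w_i=w\},\qquad m_t=\sum_wN_t(w),\qquad x_t=\frac{N_t}{m_t}.$$
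The model predicts
$$p_t=x_{t-1}\ \text{ if }s_t=0,\qquad p_t=p^{(s_t)}\ \text{ otherwise.}$$
The learned component is the Bayes predictor for a Dirichlet prior. It is Laplace's rule for $a=1$ and the Krichevsky–Trofimov rule for $a=1/2$. We call the case $k=0$ the *pure learner*, and we write $P(w^n)=\prod_{t\le n}p_t(w_t)$.

**Assumption 1 (Budget).** Let $\gamma_0=\sum_{j\ge1}\pi_jH(p^{(j)})$ and $h=(\gamma-\gamma_0)/\pi_0$. Then $0<h<\log d$, and $e^h$ is not an integer.

Thus $h$ is the entropy the learned component would need for untempered sampling to meet the budget. The last condition removes $d-2$ values of $\gamma$.

**The protocol.** In round $t$ the sampler sees $p_t$, chooses $q_t$ and emits $w_t\sim q_t$. The counts are then updated. EOS sees only the conditionals. The samplers we compare it with may also know $n$, the model and all labels in advance.

**Definition 1 (Slack and loss).** For any sampler, let
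$$S_n=-\sum_{t\le n}\sum_wq_t(w)\log p_t(w)-\gamma n,\qquad D_n=\sum_{t\le n}\mathrm{KL}(q_t\|p_t).$$

These quantities satisfy
$$\sum_{t\le n}H(q_t)=\gamma n+S_n-D_n. \tag{1}$$
So $D_n\ge0$ is the cross-entropy spent without being converted into entropy. In particular, no sampler within budget has entropy above $\gamma n$.

**Remark 1 (The ceiling is nearly attainable).** A sampler that knows the model can draw learned tokens independently from a distribution of entropy $h$ and leave the other rounds untempered. Its expected entropy is $\gamma n$. By (A.3) below and Jensen's inequality, its expected cross-entropy is at most $\gamma n+O(\log n)$.

## 3 Main Results

### 3.1 Fixed-Temperature Warm-Up

The following consequence of classical urn theory is our baseline. Write $C_0(l)=\sum_{j\ge1}\pi_jC(p^{(j)},l)$.

**Proposition 1 (Constant temperatures miss the budget).** *If $q_t=T_\lambda p_t$ for a constant $\lambda>0$, the cross-entropy per token converges almost surely to*
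$$\begin{cases}C_0(\lambda)+\pi_0\log d,&\lambda<1,\\ \gamma_0+\pi_0H(\vartheta),\quad\vartheta\sim\mathrm{Dirichlet}(N_0),&\lambda=1,\\ C_0(\lambda),&\lambda>1.\end{cases}$$
*Under Assumption 1, the first limit is at least $\gamma+\pi_0(\log d-h)$, the second differs from $\gamma$ almost surely, and the third is at most $\gamma-\pi_0h$.*

### 3.2 Entropic Online Sampling

We use the algorithm of Sima et al. (2026) without modification. Its cap $\Lambda>1$ is arbitrary.

> **Algorithm 1 (EOS).** In round $t$:
> 1. Observe $p_t$ and form $\bar C_t(l)=\frac1t\sum_{i\le t}C(p_i,l)$.
> 2. Let $\lambda_t$ be the least $l\in[0,\Lambda]$ with $\bar C_t(l)\le\gamma$, or $\Lambda$ if there is none.
> 3. Emit $w_t\sim q_t=T_{\lambda_t}p_t$.

**Theorem 1 (EOS tunes itself to temperature one).** *Under Assumption 1, almost surely $\lambda_t\to1$, and $x_t$ converges to a limit $x_\infty$ with $H(x_\infty)=h$. Moreover, almost surely,*
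$$\frac{S_n}n\to0,\qquad \frac1n\sum_{t\le n}H(q_t)\to\gamma,\qquad -\frac1n\log P(w^n)\to\gamma .$$

By (1), this entropy rate is optimal. By Proposition 1, using the limiting temperature from the start would miss the budget. The vanishing corrections $\lambda_t-1$ are what move the learner to the right entropy.

The proof (Appendix C) has two main ingredients. First, heating and cooling both decrease certain ratios of log-probability gaps. A persistent cycle would therefore consist of distributions with only two distinct positive probabilities. Second, on these distributions we construct a Lyapunov function that includes the whole memory of EOS.

### 3.3 Second-Order Behavior of EOS

We begin with a lower bound, proved in Appendix E.

**Theorem 2 (Lower bound).** *Let Assumption 1 hold. Suppose a sequence of samplers satisfies $\Pr(|\log P(w^n)+\gamma n|\le n^{1/2+\varepsilon})\to1$ for every $\varepsilon>0$. Then $\mathbb E D_n\ge(\frac12-o(1))\log n$.*

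**Definition 2 (Learned share).** With $p^{(0)}=x_\infty$, let
$$V=\sum_{j\ge0}\pi_jv(p^{(j)}),\qquad \kappa=\frac{\pi_0v(x_\infty)}V\in(0,1],\qquad \sigma^2=\sum_{j\ge0}\pi_j\big(H(p^{(j)})-\gamma\big)^2 .$$

For $d\ge3$, both $V$ and $\kappa$ may be random. Below, $B$ is a complex Brownian motion with independent standard real and imaginary parts.

**Theorem 3 (The threshold $\kappa=1/4$).** *Run EOS under Assumption 1.*

*(i) Condition on $\{\kappa>1/4\}$, if this event has positive probability, and put*
$$\omega=\sqrt{\kappa-\tfrac14},\qquad \Phi=\sqrt{\frac{2\kappa(V+\sigma^2)}{4\kappa-1}}.$$
*The following limits hold in law, the first locally uniformly in $r>0$:*
$$\frac V\Phi\sqrt{\frac n{\log n}}\,\big(\lambda_{\lfloor rn\rfloor}-1\big)\Rightarrow r^{-1/2}\operatorname{Im}\big(e^{\mathrm i\omega\log r}B_1\big),$$
$$\frac{S_n}{\Phi\sqrt{n\log n}}\Rightarrow\mathcal N(0,1),\qquad \frac{4V}{\Phi^2}\,\frac{D_n}{\log^2n}\Rightarrow\int_0^1|B_u|^2du .$$

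*(ii) On $\{\kappa<1/4\}$, put $\nu=\sqrt{1-4\kappa}$. Almost surely there is a finite $Y\ne0$ such that*
$$\lambda_n-1\sim\frac YV\,n^{(\nu-1)/2},\qquad S_n\sim-\frac{1-\nu}{1+\nu}\,Y\,n^{(1+\nu)/2},\qquad D_n\sim\frac{Y^2}{2\nu V}\,n^\nu .$$

*(iii) On $\{\kappa=1/4\}$, almost surely $S_n=O(n^{1/2+\varepsilon})$ and $D_n=O(n^\varepsilon)$ for every $\varepsilon>0$.*

The proof is in Appendix D. A pure learner has $\kappa=1$ and $\sigma=0$, which gives the following.

**Corollary 1 (Universality).** *For the pure learner under Assumption 1, $\omega=\sqrt3/2$ and*
$$\frac{S_n}{\sqrt{v(x_\infty)\,n\log n}}\Rightarrow\mathcal N\big(0,\tfrac23\big),\qquad \frac{D_n}{\log^2n}\Rightarrow\frac16\int_0^1|B_u|^2du .$$

The typical loss of EOS here exceeds the bound of Theorem 2 by one factor of $\log n$.

**Remark 2 (Feedback creates drift).** On the realized conditionals, the drift parameter of Sima et al. is $R=\max_{t\le n}t|\bar C_t(\lambda_n)-\gamma|$ for large $n$. In case (ii), the term $t=\lfloor n/2\rfloor$ is asymptotic to $tV|\lambda_t-\lambda_n|$, which has order $n^{(1+\nu)/2}$. Their bound $R=\tilde O(\sqrt n)$ for fixed mixtures therefore does not extend to a mixture with one weakly learned component.

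## 4 Examples

**The pure learner.** In the limit of Theorem 3(i), $\lambda_t-1$ changes sign each time the text grows by a factor $e^{2\pi/\sqrt3}\approx37.6$. This factor is the same for every alphabet and admissible budget.

**One quarter of the rounds.** Take $d=2$, $k=1$ and $H(p^{(1)})=\gamma<\log2$. Then $h=\gamma$, so $x_\infty$ equals $p^{(1)}$ up to exchanging the tokens, and $\kappa=\pi_0$. The loss has order $\log^2n$ if more than a quarter of the rounds are learned. For $\pi_0=3/16$ it has order $\sqrt n$, and $|S_n|$ has order $n^{3/4}$. Both exponents tend to $1$ as $\pi_0\downarrow0$. With no learned rounds at all, the loss and slack would be zero.

**Trained models.** We report no experiments of our own. For Llama-3 at $\gamma=0.9$, Sima et al. find a calibrated temperature of $1.03$. Its cross-entropy has standard deviation $0.332$ across prompts, against $0.071$ for EOS. This is consistent with Proposition 1 and Theorem 1, although differences between prompts could also explain it.

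## 5 Concluding Remarks

When a count predictor learns from the output of EOS, the budget sets the entropy of the model and the temperature returns to one. The cost is polylogarithmic if the learner carries more than a quarter of the varentropy, and polynomial if it carries less. Our global argument covers one learned component with exogenous labels. Several learned components, and labels determined by earlier tokens, remain open. We also do not know whether a sampler that is not told the structure of the model can achieve loss $O(\log n)$ with slack $n^{1/2+o(1)}$ for every $\kappa$.

## Appendix A. Basic Facts

Let $\mathcal F_t$ be generated by the first $t$ labels and tokens, and write $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. Bounds $O(\cdot)$ along a run hold almost surely, possibly with random constants. In exponents, $\varepsilon>0$ is arbitrarily small.

**(F1) Tempering.** Differentiation gives
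$$\partial_lC(p,l)=-v(p,l),\qquad \mathrm{KL}(T_lp\|p)=\int_1^l(r-1)\,v(p,r)\,dr. \tag{A.1}$$
Let $l$ range over a compact subset of $(0,\infty)$. The functions $y^l\log^jy$ are Hölder continuous on $[0,1]$, and $\sum_wp(w)^l\ge d^{-l}$. Hence $T_lp$, the moments of $\log p$ under $T_lp$, and their $l$-derivatives are bounded and jointly continuous on the closed simplex. Also $v(\cdot)$ is Hölder continuous.

We have $v(p,l)=0$ exactly when $p$ is uniform on its support, in which case $e^{H(p)}$ is an integer. Assumption 1 and compactness therefore give $\delta_0,v_0>0$ with
$$v(x,l)\ge v_0\qquad\text{whenever }|H(x)-h|\le\delta_0,\ \ l\in[\tfrac12,\Lambda]. \tag{A.2}$$

**(F2) Strong laws** (Neveu, 1975, §VII-2). A martingale $M$ with square-integrable increments converges almost surely on $\{\langle M\rangle_\infty<\infty\}$, and $M_t=O(1+\langle M\rangle_t^{1/2+\varepsilon})$ almost surely. If $X_t\in[0,1]$ is adapted, then $\sum X_t$ and $\sum\mathbb E_{t-1}X_t$ almost surely either both converge or have asymptotically equivalent partial sums.

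**(F3) Functional central limit theorem.** Let $X_{n,t}$, $t\le n$, be square-integrable complex martingale differences for $(\mathcal F_t)$, and let $Z\ge0$ be a finite random variable. Suppose that, in probability and for each $u\in[0,1]$,
$$\sum_{t\le n^u}\mathbb E_{t-1}|X_{n,t}|^2\to2uZ^2,\qquad \sum_{t\le n^u}\mathbb E_{t-1}X_{n,t}^2\to0,\qquad \sum_{t\le n}\mathbb E_{t-1}|X_{n,t}|^4\to0 .$$
Then $u\mapsto\sum_{t\le n^u}X_{n,t}$ converges stably to $ZB$, with $B$ independent of $\mathcal F_\infty$. The finite-dimensional statement is Hall and Heyde (1980, Corollary 3.1) with the Cramér–Wold device. Tightness follows from Jacod and Shiryaev (2003, Theorem VI.4.13).

**(F4) Counts and entropy.** Put $\rho_t=1/t+\mathbf 1\{s_t=0\}/N_{t-1}(w_t)$. Summing separately for each token gives $\sum_{i\le t}\rho_i=O(\log t)$ deterministically. For $N>0$,
$$0\le(N+1)\log(N+1)-N\log N-\log N-1\le1/N.$$
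Since $m_tH(x_t)=m_t\log m_t-\sum_wN_t(w)\log N_t(w)$, it follows that, with an absolute constant,
$$m_tH(x_t)-m_{t-1}H(x_{t-1})=-\mathbf 1\{s_t=0\}\log x_{t-1}(w_t)+O(\rho_t). \tag{A.3}$$

## Appendix B. Proof of Proposition 1

We use Rubin's embedding (Davis, 1990). Give each token $w$ an independent clock, whose successive waiting times are exponential with rates $(N_0(w)+i)^\lambda$, $i\ge0$. The order in which the clocks ring has the law of the learned tokens.

For $\lambda>1$, the clocks explode at distinct finite times, so $x_t$ tends to a vertex of the simplex. For $\lambda<1$, the $j$th ring of every clock occurs at a time asymptotic to $j^{1-\lambda}/(1-\lambda)$, so $x_t$ tends to the uniform distribution. For $\lambda=1$ we have Pólya's urn. Its limit is Dirichlet, and $\{H=h\}$ is Lebesgue-null.

The stated limits follow from (F1) and (F2). The inequalities hold because $C_0$ is nonincreasing and $C_0(1)=\gamma_0$. ∎

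## Appendix C. Proof of Theorem 1

Put
$$\alpha_t=\pi_0\big(H(x_t)-h\big),\qquad\beta_t=\bar C_t(1)-\gamma .$$
Since $\mathbb E_{t-1}H(p_t)=\gamma+\alpha_{t-1}$, (F2) gives
$$\beta_t=\frac1t\sum_{i<t}\alpha_i+o(1). \tag{C.1}$$
Let $\lambda_t^\circ$ be the value that $\lambda_t$ takes if $s_t=0$. It is $\mathcal F_{t-1}$-measurable.

### Step 1: limit paths

Let $X(\tau)=x_{\lfloor e^\tau\rfloor}$ for $\tau\in\mathbb R$. A *limit path* is a locally uniform limit $x(\cdot)$ of $X(\tau_n+\cdot)$ with $\tau_n\to\infty$. We have $m_t\sim\pi_0t$ and $\|x_t-x_{t-1}\|_1\le2/m_t$. By Arzelà–Ascoli, every sequence $\tau_n\to\infty$ has a subsequence that yields a limit path. The set $\Omega$ of limit paths is compact and shift-invariant, and its elements are Lipschitz.

For $x\in\Omega$ and $l>0$, define
$$\Gamma(\tau,l)=\pi_0\int_0^\infty e^{-r}C\big(x(\tau-r),l\big)\,dr+C_0(l)-\gamma .$$
By (F1) and (F2), $\bar C_t(l)-\gamma\to\Gamma(\tau,l)$ along $t=\lfloor e^{\tau_n+\tau}\rfloor$, for all rational $l>0$.

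The function $\Gamma(\tau,\cdot)$ is strictly decreasing unless every distribution in its definition is uniform on its support. In that case $x$ is constant up to time $\tau$, by continuity. Then $\Gamma(\tau,\cdot)=\pi_0(\log j-h)\ne0$ for some integer $j$.

In either case there is a unique $\lambda(\tau)\in[0,\Lambda]$ such that $\Gamma(\tau,\cdot)$ is positive on $(0,\lambda(\tau))$ and negative on $(\lambda(\tau),\Lambda]$. It is continuous in $\tau$. It is also the limit of both $\lambda_t$ and $\lambda_t^\circ$, because changing one summand changes $\bar C_t(l)$ by $O(1/t)$.

We claim that
$$x'=T_{\lambda(\tau)}x-x\quad\text{almost everywhere.} \tag{C.2}$$
By (F2), $x_t=t^{-1}\sum_{i\le t}T_{\lambda_i^\circ}x_{i-1}+o(1)$. View the summands as functions of shifted logarithmic time, and take a weak-$*$ limit $q(\cdot)$. Then $x(\tau)=\int_0^\infty e^{-r}q(\tau-r)\,dr$, so $x'=q-x$.

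On the set where $x_w=0$, we have $x_w'=0$ almost everywhere, and hence $q_w=0$. Where $x_w,x_{w'}>0$, the identity $q_wx_{w'}^\lambda=q_{w'}x_w^\lambda$ passes to the limit, because its coefficients converge boundedly. This proves (C.2).

We record three consequences.

**(a)** Since $x_w'\ge-x_w$, the support of $x$ is nondecreasing. By uniqueness for the scalar equations in (C.2), coordinates that are equal and positive at one time remain equal at nearby times. The set of maximal coordinates is therefore locally constant, hence constant.

**(b)** On an interval of constant support, every gap $g=\log(x_{\max}/x_w)$ with $x_w>0$ solves the same equation:
$$g'=c(\tau)\big(1-e^{-(\lambda-1)g}\big),\qquad c(\tau)=\frac{(T_\lambda x)_{\max}}{x_{\max}}\in[1/d,d]. \tag{C.3}$$
So gaps keep their order. The right side is concave in $g$ and vanishes at $0$. Thus, if $0<g_1<g_2$, the ratio $g_2/g_1$ is nonincreasing. Its derivative is strictly negative whenever $\lambda\ne1$.

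**(c)** Let $\alpha(\tau)=\pi_0(H(x(\tau))-h)$ and $\beta(\tau)=\Gamma(\tau,1)=\int_0^\infty e^{-r}\alpha(\tau-r)\,dr$. Then $\lambda-1$ has the sign of $\beta$. Away from the finitely many changes of support,
$$\alpha'=-\pi_0\int_1^\lambda v(x,l)\,dl,\qquad\beta'=\alpha-\beta. \tag{C.4}$$

### Step 2: some limit path has $H(x(0))=h$

It suffices to prove $\liminf|H(x_t)-h|=0$. The increments of $H(x_t)$ tend to zero. If the claim fails, $H(x_t)$ therefore stays eventually on one side of $h$, at a positive distance. By (C.1) and (F1), for some rational $\eta\in(0,1)$, one of the following cases holds for all large $t$.

*Case 1: $H(x_t)>h$ and $\lambda_t^\circ\ge1+\eta$.* Fix a time $t_0$ and tokens $w\ne w'$. Consider the sampler that uses $\max(\lambda_t,1)$ after $t_0$. Observe the counts of $w$ and $w'$ only when one of them increases. The larger count is chosen with probability at least its share of their sum.

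Use the same uniform random variables for these choices and for a two-color Pólya urn started from the counts at $t_0$. The absolute count differences in the two processes are integers of equal parity, and they move by $\pm1$. When they are equal, an increase in the Pólya difference forces an increase in ours. Our difference therefore always dominates.

The Pólya proportion has a Beta limit, which is almost surely not $1/2$. Take a union over $t_0,w,w'$. Almost surely in Case 1, no limit path has two equal positive coordinates. Once the support of a limit path is constant, (C.3) sends all its positive gaps to infinity. Hence $H(x(\tau))\to0$, contradicting $H\ge h$.

*Case 2: $H(x_t)<h$ and $\lambda_t^\circ\le1-\eta$.* Here $T_{\lambda_t^\circ}x_{t-1}(w)\ge x_{t-1}(w)^{1-\eta}/d$. The increments of $N_t(w)^\eta$ lie in $[0,1]$, and their conditional means are at least a constant times $t^{\eta-1}$. By (F2), $\liminf N_t(w)/t>0$ for every $w$. Every limit path thus has full support, and (C.3) sends all its gaps to zero. Hence $H(x(\tau))\to\log d$, contradicting $H\le h$.

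### Step 3: an inequality for two-level distributions

Fix integers $1\le d_1<e^h<d_2$. Consider the distribution on $d_2$ tokens with $d_1$ equal maximal probabilities and all others smaller by a factor $e^{-\theta}$, where $\theta>0$. Write $H_\theta$, $C_\theta(l)$ and $v_\theta(l)$ for its entropy, cross-entropy and variance functions. The entropy decreases from $\log d_2$ to $\log d_1$, and equals $h$ at a unique $\theta_*$. Put $Q(\theta,l)=v_\theta(l)/v_\theta(1)$.

**Lemma 1.** *Let $W(l)=\min\{1,Q(\theta_*,l)\}$ for $l\ge1$, and $W(l)=\max\{1,Q(\theta_*,l)\}$ for $0\le l\le1$. Then, for all $\theta>0$ and $l\ge0$,*
$$(l-1)\Big[W(l)\big(C_\theta(l)-h\big)-Q(\theta,l)\big(H_\theta-h\big)\Big]\le0 .$$

*Proof.* Let $\psi(y)=d_1/(d_1+(d_2-d_1)e^{-y})$ and $\chi=2\psi-1$. After tempering by $l$, the maximal tokens have total mass $\psi(l\theta)$. Hence
$$v_\theta(l)=\theta^2\psi'(l\theta),\qquad\psi'=\frac{1-\chi^2}4,\qquad\partial_\theta\log Q=\chi(\theta)-l\chi(l\theta).$$
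Suppose $l>1$ and $Q<1$. As $\chi$ is increasing, $\chi(l\theta)>|\chi(\theta)|$, so $\partial_\theta Q<0$. Thus $\min\{1,Q\}$ is nonincreasing in $\theta$ for $l>1$. Similarly, $l<1$ and $Q>1$ imply $\chi(\theta)>|\chi(l\theta)|$. Thus $\max\{1,Q\}$ is nondecreasing in $\theta$ for $l<1$.

First let $\theta\le\theta_*$, so that $H_\theta\ge h$. For $l>1$ we have $W\le Q$ and $C_\theta(l)\le H_\theta$. For $l<1$ both inequalities are reversed. The claim follows in each case.

Now let $\theta>\theta_*$, and put $G(l)=h-C_\theta(l)$. This function is increasing, and $G(0)\le h-\log d_2<0<G(1)$. Let $l_0\in(0,1)$ be its zero. Since $(\log\psi')'=-\chi$, the derivative $G'=v_\theta$ is log-concave. Therefore
$$\frac{G(l)}{v_\theta(l)}=\int_0^{l-l_0}\frac{v_\theta(l-r)}{v_\theta(l)}\,dr$$
is increasing for $l>l_0$.

For $l>1$, both $G(l)$ and $QG(l)$ are consequently at least $QG(1)$. Since $W\ge\min\{1,Q\}$, we get $WG(l)\ge QG(1)$. For $l_0<l<1$, both are at most $QG(1)$. Since $W\le\max\{1,Q\}$, we get $WG(l)\le QG(1)$. For $l\le l_0$ this last inequality is trivial. These are the required bounds. ∎

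### Step 4: $\Omega$ contains a constant path of entropy $h$

Take the path from Step 2. Let $d_1$ be its number of maximal coordinates. Its support is constant from some time $\tau_0$ on; let $d_2$ be the size of that support. From $H(x(0))=h$ and Assumption 1, $d_1<e^h<d_2$.

Let $\theta(\tau)$ be the smallest positive gap. By (b), the ratios of the other positive gaps to $\theta$ decrease to finite limits. In particular they are bounded. So there are $0<\theta_-<\theta(\tau_0)<\theta_+$ and $\delta>0$ such that $\alpha\ge\delta$ when $\theta\le\theta_-$, and $\alpha\le-\delta$ when $\theta\ge\theta_+$.

Recall that $\beta'=\alpha-\beta$ and $|\beta|\le\log d$. After a bounded time in any excursion below $\theta_-$, we therefore have $\beta>0$, and $\theta$ increases for the rest of the excursion. Likewise, $\theta$ decreases after a bounded time in any excursion above $\theta_+$. By (C.3), $\theta'\le d$ always, and $\theta'/\theta$ is bounded below when $\theta\le\theta_-$. Hence $\theta$ stays in a compact subinterval of $(0,\infty)$.

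Replace $x$ by a limit of shifts $x(\tau_n+\cdot)$ with $\tau_n\to\infty$. The new path lies in $\Omega$. On all of $\mathbb R$ it has constant support, constant gap ratios, and $\theta$ in that compact interval.

If it has two distinct positive gaps, (b) forces $\lambda\equiv1$. The path is then constant with $\alpha=\beta=0$, as required.

Otherwise it consists of the two-level distributions of Step 3. By (C.2), $\frac{d}{d\tau}\psi(\theta)=\psi(\lambda\theta)-\psi(\theta)$, so
$$\theta'/\theta=\int_1^\lambda Q(\theta,l)\,dl .$$
Define
$$U(\tau)=\pi_0\int_{\theta_*}^{\theta(\tau)}(h-H_y)\frac{dy}y,\qquad K(\tau)=\int_1^{\lambda(\tau)}W(l)\,\Gamma(\tau,l)\,dl .$$
Both are nonnegative, and $K=0$ only if $\lambda=1$. The upper limit $\lambda(\tau)$ is the unique maximizer of the second integral over $[0,\Lambda]$. The envelope theorem gives $K'=\int_1^\lambda W\,\partial_\tau\Gamma\,dl$, where
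$$\partial_\tau\Gamma=-\Gamma+\pi_0\big(C_\theta(l)-h\big)+C_0(l)-C_0(1).$$
Since $C_0$ is nonincreasing, the last difference contributes a nonpositive amount to $K'$. By Lemma 1,
$$(U+K)'\le-K+\pi_0\int_1^\lambda\Big[W(l)\big(C_\theta(l)-h\big)-Q(\theta,l)\big(H_\theta-h\big)\Big]dl\le-K .$$
Thus $\int_0^\infty K<\infty$. As $K'$ is bounded, $K\to0$. A further limit of shifts has $K\equiv0$, hence $\lambda\equiv1$. It is a constant path of entropy $h$.

### Step 5: the process stays near entropy $h$

Put
$$\kappa(x)=\frac{\pi_0v(x)}{\pi_0v(x)+\sum_{j\ge1}\pi_jv(p^{(j)})},\qquad A_\kappa=\begin{pmatrix}0&-\kappa\\1&-1\end{pmatrix}.$$
By (A.2), $\kappa(x)\in[\kappa_0,1]$ when $|H(x)-h|\le\delta_0$, for some $\kappa_0>0$. The eigenvalues of $A_\kappa$ solve $\mu^2+\mu+\kappa=0$ and have negative real parts. Compactness and Gronwall's inequality give $L\ge2$ and $b,\eta>0$ with the following property. If $z'=A_{\tilde\kappa(\tau)}z$, and $\tilde\kappa$ stays within $\eta$ of a fixed number in $[\kappa_0,1]$, then
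$$|z(\tau)|\le\tfrac L2e^{-b\tau}|z(0)|. \tag{C.5}$$

Let $z=(\alpha,\beta)^\top$ along a limit path. We claim that, for a large fixed $\ell$ and all sufficiently small $\varepsilon$, uniformly over $\Omega$,
$$|z|\le\varepsilon\text{ on }[-\ell,0]\quad\Longrightarrow\quad|z|\le L\varepsilon\text{ on }[0,2\ell]\ \text{ and }\ |z|\le\varepsilon/2\text{ on }[\ell,2\ell]. \tag{C.6}$$
Suppose $|z|\le L\varepsilon$ on $[-\ell,\tau]$, where $0\le\tau\le2\ell$. At times in $[-\ell/2,\tau]$, (A.2) gives $-\partial_l\Gamma\ge\pi_0v_0/2$ for $l\in[\frac12,\Lambda]$. Thus $|\lambda-1|=O(\varepsilon)$ at these times, and $x$ varies by $O(\varepsilon\ell)$.

Apply the mean value theorem to (C.4) and to $\beta=\Gamma(\cdot,1)-\Gamma(\cdot,\lambda)$. On $[0,\tau]$ this gives $\alpha'=-\tilde\kappa\beta$, with
$$\tilde\kappa=\kappa(x(0))+O(e^{-\ell/2})+o_{\varepsilon\to0}(1).$$
Choose $\ell$ and then $\varepsilon$ so that the error is below $\eta$ and $Le^{-b\ell}\le1$. By (C.5), $|z|$ cannot reach $L\varepsilon$, and (C.6) follows.

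Now compute $\alpha$ and its exponential average on the path $X$ itself, and call this pair $z_X$. Shifts of $z_X$ converge locally uniformly whenever the shifts of $X$ do. By (C.6) and a subsequence argument, the following holds for all large $\tau$. If $|z_X|\le\varepsilon$ on $[\tau-\ell,\tau]$, then $|z_X|\le2L\varepsilon$ on $[\tau,\tau+2\ell]$ and $|z_X|\le\varepsilon$ on $[\tau+\ell,\tau+2\ell]$.

Step 4 supplies arbitrarily large $\tau$ satisfying this hypothesis. Induction gives $\limsup|z_X|\le2L\varepsilon$. Hence $\alpha_t\to0$. By (C.1), $\beta_t\to0$, and by (A.2), $\lambda_t\to1$. In particular, every limit path is constant.

### Step 6: a polynomial rate

Let $V_t=t^{-1}\sum_{i\le t}v(p_i)$, which is eventually bounded away from zero. Expanding $\bar C_t(\lambda_t)=\gamma$ gives, whichever value $s_t$ takes,
$$\lambda_t-1=\frac{\beta_t}{V_t}+O(\beta_t^2)=\frac{\beta_{t-1}}{V_{t-1}}+O\big(\beta_{t-1}^2+1/t\big). \tag{C.7}$$
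Define
$$I_t=\mathbf 1\{s_t=0\}\big(-\log x_{t-1}(w_t)-H(x_{t-1})\big),\qquad c_t=\frac{\pi_0t}{m_{t-1}+1},\qquad\kappa_t=\frac{\pi_0v(x_{t-1})}{V_{t-1}},$$
with $\kappa_t=1$ when this quotient is undefined. Then $c_t=1+O(t^{-1/3})$. By (A.3), $\alpha_t-\alpha_{t-1}=(c_tI_t+O(\rho_t))/t$. By (A.1) and (C.7),
$$\mathbb E_{t-1}I_t=-\kappa_t\beta_{t-1}+O\big(\beta_{t-1}^2+1/t\big).$$
Introduce the martingale differences
$$\xi_t=c_t(I_t-\mathbb E_{t-1}I_t),\qquad\zeta_t=H(p_t)-\gamma-\alpha_{t-1}.$$
By (F1), their conditional fourth moments are eventually bounded by a deterministic constant. We also have $\beta_t-\beta_{t-1}=(\alpha_{t-1}-\beta_{t-1}+\zeta_t)/t$. So $z_t=(\alpha_t,\beta_t)^\top$ satisfies
$$z_t=z_{t-1}+\frac1t\Big[\big(A_{\kappa_t}+O(|z_{t-1}|+t^{-1/3})\big)z_{t-1}+(\xi_t,\zeta_t)^\top+O(\rho_t)\Big]. \tag{C.8}$$

Fix an integer $J>1$. Because limit paths are constant, (F2) gives $\kappa_i-\kappa(x_t)\to0$ uniformly for $i\in[t,Jt]$. The partial sums of $\xi$, $\zeta$ and $\rho$ are $O(t^{1/2+\varepsilon})$. Iterating (C.8) and summing by parts yields, uniformly for $j\in[t,Jt]$,
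$$z_j=\Big(\exp\big(A_{\kappa(x_t)}\log(j/t)\big)+o(1)\Big)z_t+O(t^{-1/2+\varepsilon}). \tag{C.9}$$
For $J$ large enough, $|z_{Jt}|\le|z_t|/2+O(t^{-1/3})$. Hence $z_t=O(t^{-\delta})$ for some $\delta\in(0,1/3)$.

By (C.7), $x_t-x_{t-1}$ has conditional mean $O(t^{-1-\delta})$. Its conditional variance is $O(t^{-2})$. Apply (F2) to the centered increments multiplied by $t^\delta$, and sum by parts. This shows that $x_t$ converges, with $x_t-x_\infty=O(t^{-\delta})$. Necessarily $H(x_\infty)=h$.

Finally, both $H(q_t)$ and $C(p_t,\lambda_t)$ equal $H(p_t)+o(1)$, and the averages of $H(p_t)$ tend to $\gamma$. By (F1) and (F2), $-\log P(w^n)=\gamma n+S_n+O(n^{1/2+\varepsilon})$. This proves the three limits. ∎

## Appendix D. Proof of Theorem 3

### Step 1: reduction to $\beta_t$

Decrease $\delta$ so that $v(x_t)-v(x_\infty)$, $V_t-V$ and $\kappa_t-\kappa$ are all $O(t^{-\delta})$. Put $\nu=\sqrt{(1-4\kappa)_+}$. The largest real part of an eigenvalue of $A_\kappa$ is $(\nu-1)/2$. Taking $J$ arbitrarily large in (C.9) gives
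$$z_t=O\big(t^{(\nu-1)/2+\varepsilon}\big). \tag{D.1}$$

By (A.1), $\mathrm{KL}(q_t\|p_t)=\frac12v(p_t)(\lambda_t-1)^2+O(|\lambda_t-1|^3)$. By (C.7), its conditional mean is $(1+o(1))\beta_{t-1}^2/(2V)$ plus a summable error. Apply (F2) to these terms truncated at $1$. This gives
$$D_n=\frac{1+o(1)}{2V}\sum_{t<n}\beta_t^2+O(1). \tag{D.2}$$

Similarly,
$$C(p_t,\lambda_t)=H(p_t)-\frac{v(p_t)}{V_{t-1}}\beta_{t-1}+O\big(\beta_{t-1}^2+1/t\big).$$
The factor $v(p_t)/V_{t-1}$ has conditional mean $1+O(t^{-\delta})$. Centering it produces a martingale with bracket $O(\sum\beta_t^2)$. Replacing the factor by $1$ and summing therefore leaves an error $O(\sum_{t<n}t^{-\delta}|\beta_t|+\log n)$. By (D.1),
$$S_n=n\beta_n-\sum_{t<n}\beta_t+o\big(n^{(1+\nu)/2}\big). \tag{D.3}$$
Part (iii) follows from (D.1)–(D.3).

From the definitions, we also have
$$\mathbb E_{t-1}\xi_t^2\to\kappa V,\qquad\mathbb E_{t-1}\zeta_t^2\to\sigma^2,\qquad\mathbb E_{t-1}\xi_t\zeta_t\to0. \tag{D.4}$$

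### Step 2: predictable eigenvalues

The eigenvalues $\mu^\pm=(-1\pm\sqrt{1-4\kappa})/2$ depend on the whole run, so we approximate them predictably. For $2^j\le t<2^{j+1}$, put $\mu_t^\pm=(-1\pm\sqrt{1-4\kappa_{2^j}})/2$. On $\{\kappa\ne1/4\}$ we have $\mu_t^\pm=\mu^\pm+O(t^{-\delta})$. For either sign, which we suppress, define
$$y_t=\alpha_t+\mu_t\beta_t,\qquad\Pi_t=\prod_{i=2}^t\Big(1+\frac{\mu_i}i\Big),\qquad M_t=\sum_{i=2}^t\frac{\xi_i+\mu_i\zeta_i}{i\,\Pi_i}.$$
No factor of $\Pi_t$ vanishes, $M$ is a martingale, and $\Pi_tt^{-\mu}$ has a finite nonzero limit.

The row vector $(1,\mu)$ is a left eigenvector of $A_\kappa$ with eigenvalue $\mu$. Put $\eta_t=t^{-1-\delta}+t^{-\delta}\mathbf 1\{t\text{ is a power of }2\}$, where the second term accounts for changes of $\mu_t$. Then (C.8) gives
$$\frac{y_t}{\Pi_t}-\frac{y_{t-1}}{\Pi_{t-1}}=M_t-M_{t-1}+O\Big(t^{-\operatorname{Re}\mu}\big(\eta_t|z_{t-1}|+\rho_t/t\big)\Big). \tag{D.5}$$

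### Step 3: the case $\kappa>1/4$

Take $\mu=-\frac12+\mathrm i\omega$. By (D.1) and (F4), the errors in (D.5) are summable. Thus $y_t=\Pi_t(M_t+O(1))$.

Choose $c>0$ with $\Pr(\kappa=1/4+c)=0$. Let $n_0$ be the least power of two above $e^{\sqrt{\log n}}$, and put
$$\Theta_n=\mathbf 1\{\kappa_{n_0}>\tfrac14+c\}\,\sqrt n\,\Pi_{n_0}\,(n/n_0)^{\mu_{n_0}},\qquad G_n(u)=\frac{\Theta_n\big(M_{\lfloor n^u\rfloor\vee n_0}-M_{n_0}\big)}{\sqrt{\log n}}.$$
Since $\Theta_n$ is $\mathcal F_{n_0}$-measurable, $G_n$ is a martingale. On $\{\kappa<1/4+c\}$ it is eventually zero. On $\{\kappa>1/4+c\}$, the relation $n_0^{-\delta}\log n\to0$ gives, uniformly for $n_0<t\le n$,
$$\frac{\Theta_n}{t\,\Pi_t}=(1+o(1))\,t^{-1/2}(n/t)^{\mathrm i\omega}.$$

We check (F3) on this last event. By (D.4) and $|\mu|^2=\kappa$, the conditional second absolute moments sum to $u\kappa(V+\sigma^2)+o(1)=2u\omega^2\Phi^2+o(1)$. The conditional squares sum to $o(1)$, because the partial sums of $t^{-1-2\mathrm i\omega}$ are bounded. The fourth moments also sum to $o(1)$. Hence $G_n$ converges stably to $\omega\Phi B$ on this event.

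By (F2), $\max_{t\le n_0}|M_t|=o(\sqrt{\log n})$. Also $\beta_t=\operatorname{Im}y_t/\operatorname{Im}\mu_t$ for large $t$. Therefore, uniformly for $t\le n$,
$$\beta_t=\frac1\omega\sqrt{\frac{\log n}t}\,\Big[\operatorname{Im}\Big((t/n)^{\mathrm i\omega}\,G_n\big(\tfrac{\log t}{\log n}\big)\Big)+o_{\Pr}(1)\Big]. \tag{D.6}$$
Taking $t=\lfloor rn\rfloor$ and using (C.7) proves the limit for the temperature.

Insert (D.6) into (D.3). By continuity of $B$ at $1$,
$$\frac{S_n}{\Phi\sqrt{n\log n}}\Rightarrow\operatorname{Im}\Big[\Big(1-\frac1{1/2+\mathrm i\omega}\Big)B_1\Big].$$
The factor multiplying $B_1$ has modulus one, so this limit is standard normal.

For the loss, substitute $t=n^u$ and use $(\operatorname{Im}g)^2=\frac12(|g|^2-\operatorname{Re}g^2)$. The oscillating term vanishes by the Riemann–Lebesgue lemma, which holds uniformly on compact sets of continuous functions. Hence
$$\frac1{\Phi^2\log^2n}\sum_{t<n}\beta_t^2\Rightarrow\frac12\int_0^1|B_u|^2du .$$
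Now apply (D.2) and let $c\downarrow0$. This proves (i).

### Step 4: the case $\kappa<1/4$

Here $\mu^\pm=(-1\pm\nu)/2$. The increments of $M^\pm$ have conditional variances $O(t^{-1\mp\nu})$. By (F2) and summation by parts, $M^+$ converges, $M^+_\infty-M^+_t=O(t^{-\nu/2+\varepsilon})$, and $M^-_t=O(t^{\nu/2+\varepsilon})$.

For the plus sign, the errors in (D.5) are summable by (D.1) and (F4). So $t^{-\mu^+}y_t^+$ converges. For the minus sign, summing (D.5) shows that
$$z_t=O(t^b)\quad\Longrightarrow\quad y_t^-=O\big(t^{-1/2+\varepsilon}+t^{b-\delta+\varepsilon}\big). \tag{D.7}$$
In particular, $y_t^-=o(t^{\mu^+})$. Since $\beta_t=(y_t^+-y_t^-)/(\mu_t^+-\mu_t^-)$ for large $t$, the limit $Y=\lim t^{-\mu^+}\beta_t$ exists. Part (ii) follows from (C.7), (D.2) and (D.3) once we show that $Y\ne0$.

From now on, $\mu$, $\Pi$ and $M$ carry the plus sign. On $\{Y=0\}$, sum (D.5) from $t+1$ to infinity. If $z_t=O(t^b)$ with $b<\mu+\delta$, then
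$$y_t^+=-\Pi_t(M_\infty-M_t)+O\big(t^{b-\delta}+t^{-1}\log t\big).$$
Start from (D.1), and apply this estimate and (D.7) finitely many times. The result is $z_t=O(t^{-1/2+\varepsilon})$. One more application gives
$$\sqrt t\,y_t^++Z_t\to0,\qquad Z_t:=\sum_{i>t}\frac{\sqrt t\,\Pi_t}{i\,\Pi_i}(\xi_i+\mu_i\zeta_i). \tag{D.8}$$
We show that future noise cannot cancel an $\mathcal F_t$-measurable quantity in this way.

Fix $c\in(0,\frac12)$, and let $E=\{\kappa<\frac14,\ \mu>-\frac12+c,\ Y=0\}$. Call an index $i$ *good* if $\mu_i\in[-\frac12+c,0]$, and $\xi_i+\mu_i\zeta_i$ has conditional variance at least $\pi_0v_0/2$ and conditional fourth moment at most a large fixed constant. Goodness is predictable. By (D.4) and (F1), all large indices are good on $E$.

At every other index, replace $\mu_i$ by $0$ and the noise by an independent fair sign, enlarging the filtration accordingly. The resulting series $\tilde Z_t$ equals $Z_t$ on $E$ for large $t$. Its coefficients are predictable, and lie between $\sqrt t/i$ and a fixed constant times $t^ci^{-1/2-c}$.

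Given $\mathcal F_t$, the variable $\tilde Z_t$ thus has mean zero and variance at least some $c_1>0$. By Burkholder's inequality its fourth moment is at most some $c_2$. Both constants are deterministic. For any real $\mathcal F_t$-measurable $U$,
$$\mathbb E_t(\tilde Z_t+U)^2\ge c_1+U^2,\qquad\mathbb E_t(\tilde Z_t+U)^4\le8(c_2+U^4).$$
Take $U=\sqrt t\operatorname{Re}y_t^+$, and let $E_t=\{(\tilde Z_t+U)^2\ge c_1/2\}$. The Paley–Zygmund inequality gives $\Pr(E_t\mid\mathcal F_t)\ge c_3>0$. Since $\Pr(E\mid\mathcal F_t)\to\mathbf 1_E$ in $L^1$,
$$\liminf_t\Pr(E_t\cap E)\ge c_3\Pr(E).$$
The left side is zero by (D.8). Hence $\Pr(E)=0$, and letting $c\downarrow0$ completes the proof. ∎

## Appendix E. Proof of the Lower Bound, Theorem 2

Let $\mathbb Q$ be the joint law of the labels and tokens under the sampler, and let $\mathbb P$ be their law when $q_t=p_t$. The labels have the same law under both, so the chain rule gives $\mathbb ED_n=\mathrm{KL}(\mathbb Q\|\mathbb P)$. Fix $\varepsilon\in(0,\frac12)$, and let
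$$E_n=\big\{|\log P(w^n)+\gamma n|\le n^{1/2+\varepsilon}\big\}.$$

Under $\mathbb P$, the learned tokens are conditionally i.i.d. with law $\vartheta\sim\mathrm{Dirichlet}(N_0)$. By (A.3), their contribution to $-\log P(w^n)$ is $m_nH(x_n)+O(\log n)$. Apply Hoeffding's inequality to $m_n$, to the counts, and to the contribution of the fixed components. Entropy has modulus of continuity $O(r\log(1/r))$. So, outside an event of probability $O(1/n)$ and with a deterministic constant,
$$-\log P(w^n)=n\big(\gamma_0+\pi_0H(\vartheta)\big)+O(n^{1/2+\varepsilon}).$$

Next, $\Pr(|H(\vartheta)-h|\le r)=O(r)$. Indeed, by Assumption 1 each point of $\{H=h\}$ has two unequal positive coordinates. Condition on the other coordinates. Near that point, the Beta density of the split between the chosen two is bounded, and the derivative of $H$ in the split is bounded away from zero. Finitely many such neighborhoods cover the level set, and they cover $\{|H-h|\le r\}$ for small $r$.

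It follows that $\mathbb P(E_n)=O(n^{-1/2+\varepsilon})$. By data processing,
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\ge\mathbb Q(E_n)\log\frac1{\mathbb P(E_n)}-\log2\ge\big(\tfrac12-\varepsilon-o(1)\big)\log n .$$
Since $\varepsilon$ is arbitrary, the theorem follows. ∎
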